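# The number of real solutions of a random polynomial system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M\le n$ independent Gaussian polynomial equations on the sphere $S^n$. Their common covariance is a fixed polynomial in the inner product, with nonnegative coefficients and constant term $\kappa>0$. As $n\to\infty$ with $M/n\to\alpha\in(0,1]$, we determine the critical value of $\kappa$ for the existence of a real solution. Below it, we determine the exponential growth rate, in probability, of the volume of the solution set. This includes square systems, for which the volume is the number of real roots. Both answers are variational formulas of Parisi type. For $n$ quadratic forms of unit variance, the critical value is $\frac{27}{4}(2-\sqrt3)^{\sqrt3}$. The proof also extends the free-energy formula for the spherical perceptron from linear to polynomial patterns.

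## 1 Introduction and statement

The expected number of real solutions of a random polynomial system is given by the Kac–Rice formula. In high dimension, this expectation can be exponentially large for a system that almost never has a solution. We ask when solutions exist, and how many a typical system has.

Fix a nonzero polynomial $\xi(t)=\sum_{p\ge1}\xi_pt^p$ with $\xi_p\ge0$, and fix $\kappa>0$. On the unit sphere $S^n\subset\mathbb R^{n+1}$ define, for $1\le a\le M$,
$$
H_a(x)=\sum_{p\geq 1}\sqrt{\xi_p}\sum_{i_1,\dots,i_p}g^a_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\qquad F_a(x)=H_a(x)+\sqrt\kappa\,g_a ,
$$
where all the $g$'s are independent standard Gaussians. Thus $F_a$ has covariance $\kappa+\xi(x\cdot y)$. For $M\le n$, the set $\mathcal Z_n=\{F_1=\dots=F_M=0\}$ is almost surely empty or a manifold of dimension $n-M$. Put
$$
\mathcal N_n=\frac{\operatorname{vol}_{n-M}(\mathcal Z_n)}{\operatorname{vol}_{n-M}(S^{n-M})}.
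$$
When $M=n$, the number of real solutions is $2\mathcal N_n$.

For a function $D$ on $[0,1]$, write
$$
K_D(t)=\xi'(t)D(t)+\int_t^1\xi''(s)D(s)\,ds .
$$
Let $\mathcal D$ consist of the strictly positive, nonincreasing, concave Lipschitz functions on $[0,1]$, and set
$$
\kappa_*(\alpha)=\inf_{D\in\mathcal D}\ K_D(0)\int_0^1\Big(\frac1{\alpha D}-\frac{\xi'}{K_D}\Big)dt. \tag{1}
$$
A *trial* is a nondecreasing function $m:[0,1]\to[0,1]$. To a trial we attach $D(t)=\int_t^1m$ and $K(t)=K_D(t)=\int_t^1m\xi'$. With the infimum over trials equal to one near $t=1$, set
$$
\Sigma(\alpha,\kappa)=\frac12\inf_m\left\{\int_0^1\Big(\frac1D-\frac{\alpha\xi'}{K}-\frac{1-\alpha}{1-t}\Big)dt-\frac{\alpha\kappa}{K(0)}\right\}. \tag{2}
$$
"With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Fix $\xi$ and $\kappa>0$, and let $M\le n$ with $M/n\to\alpha\in(0,1]$.*

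1. *If $\kappa<\kappa_*(\alpha)$, then $\Sigma(\alpha,\kappa)$ is finite, the system has a real solution with high probability, and*
$$
\frac1n\log\mathcal N_n\longrightarrow\Sigma(\alpha,\kappa)\quad\text{in probability.}
$$
*For $\alpha=1$ this limit is at least $(\kappa_*(1)-\kappa)/(2\xi(1))>0$.*
2. *If $\kappa>\kappa_*(\alpha)$, then for some $\varepsilon>0$, with high probability, $\sum_aF_a(x)^2\ge\varepsilon n$ on all of $S^n$.*

The theorem makes no assertion at $\kappa=\kappa_*(\alpha)$.

For comparison, Kac–Rice gives $\mathbb E\mathcal N_n=(\xi'(1)/(\xi(1)+\kappa))^{M/2}$. Conditioning on the constant terms improves the exponent to
$$
\Sigma_{\rm ann}=\frac\alpha2\Big(\log\frac{\xi'(1)}{\xi(1)}-\frac\kappa{\xi(1)}\Big),
$$
which is the value of (2) at $m\equiv1$. The next result decides when this is the true exponent and evaluates the threshold in the basic cases.

**Theorem 2.** *Let $\kappa>0$ and $0<\alpha\le1$.*

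1. *For $\xi(t)=t^2$,*
$$
\kappa_*(\alpha)=\frac2\alpha\exp\Big(-\int_0^1\frac{6s(1-s)}{2/\alpha-3s^2+s^3}\,ds\Big),
\qquad \kappa_*(1)=\tfrac{27}4(2-\sqrt3)^{\sqrt3}=0.6897\ldots
$$
2. *For general $\xi$, put $\bar\xi=\xi/\xi(1)$. Then $\Sigma(\alpha,\kappa)=\Sigma_{\rm ann}$ if and only if, for all $0\le s<1$,*
$$
\Gamma(s):=-s-\log(1-s)+\alpha\Big[\log(1-\bar\xi(s))+\Big(1-\frac\kappa{\xi(1)}\Big)\bar\xi(s)\Big]\ge0 .
$$
3. *For $\xi(t)=t^p$ with $p\ge3$, one has $\kappa_*(1)=\log p$, and $\Sigma(1,\kappa)=\frac12(\log p-\kappa)$ for $\kappa\le\log p$.*

For a square quadratic system, the condition in part 2 reads $\kappa\le1/2$. Between $1/2$ and $0.6897\ldots$ there are still exponentially many roots, but exponentially fewer than the conditional mean. Beyond that value there are none, although the conditional mean grows exponentially for $\kappa<\log2$, and the mean for $\kappa<1$.

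The first step in the proof is a formula for soft constraints. Let $\sigma$ be the uniform probability on the sphere, and define
$$
S(m)=\frac12\int_0^1\Big(\frac1D-\frac1{1-t}\Big)dt\in[0,\infty],
$$
$$
V_f(m)=\sup_v\mathbb E\Big[f\Big(\sqrt\kappa\,g+\int_0^1\!\sqrt{\xi'}\,dB+\int_0^1\! m\xi'v\,dt\Big)-\frac12\int_0^1\!m\xi'v^2\,dt\Big].
$$
Here $g$ is a standard Gaussian and $B$ is an independent Brownian motion. The control $v$ is progressively measurable with respect to $(g,B)$ and has finite expected cost.

**Theorem 3.** *Let $\kappa\ge0$, $f\in C_b(\mathbb R)$ and $M/n\to\alpha\in(0,\infty)$. Then, in $L^1$,*
$$
\frac1n\log\int_{S^n}\exp\sum_{a\le M}f(F_a(x))\,d\sigma(x)\longrightarrow\inf_m\{S(m)+\alpha V_f(m)\}.
$$

**The problem and earlier results.** The expected number of real roots of an invariant Gaussian system goes back to Kostlan and to Shub and Smale; see [4, 17]. Wschebor [21] and Subag [18] proved concentration around the mean in high dimension, for systems without constant terms, by estimating the variance. Constant terms create a satisfiability transition. Its linear case is explicit [5].

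In the nonlinear case, Urbani [20] and Kent-Dobias [6] studied the transition by the replica method. Montanari and Subag [9] bounded the threshold for approximate solvability from both sides, with bounds that do not match in general. They also analyzed algorithms [9] and Lipschitz hardness [10]. To our knowledge, the threshold had not been determined rigorously for nonlinear systems, nor had the typical number of roots where it differs from its conditional mean.

The case $\xi(t)=t$, $\kappa=0$ of Theorem 3 is OpenAI's formula for the spherical perceptron [14], the starting point of this paper. See also [3] for perceptron models. Our upper bound in Theorem 3 follows [14, Section 5], which adapts Mourrat's contact argument [12]. Our lower bound uses the Aizenman–Sims–Starr scheme [1] with a different cavity step. Removing a coordinate amounts to imposing one random linear equation, and the value of a linear equation is $-S$. This replaces the covariance identification and Taylor expansion of [14, Sections 6–7].

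**The obstacle and the main ideas.** A free energy sees only points at which the equations hold to a fixed accuracy. For a square system the Jacobian is close to singular, so Newton's method does not turn these points into roots. The number of roots is also discontinuous in the coefficients, so Gaussian concentration does not apply to it.

We therefore sharpen the equations one at a time, as is done for perceptron constraints in [13, 19]. Suppose the measure defined by the other equations gives little mass to nearby pairs. A Fourier estimate of the kind used for local times [2] then shows that the values of a fresh polynomial have a density very close to an entire function. A Remez inequality prevents that density from being too small at a random point. Nearby pairs are controlled by a high moment, in which the system is compared locally with a linear one.

**Proof structure.** Section 2 describes the value of one equation, and Section 3 proves Theorem 3. Section 4 relates (1) to (2) and treats the unsolvable phase. Sections 5 and 6 pass to exact solutions. Section 7 proves Theorem 2. Constants $C,c>0$ do not depend on $n$.

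## 2 The value of one equation

We identify a trial $m$ with the distribution function of a probability on $[0,1]$. If $q$ is its quantile function, we also write $S(q)$ and $V_f(q)$. Call $f$ *smooth* if it differs from a constant by a function in $C_c^\infty(\mathbb R)$. Brackets denote Gibbs averages, $R_{12}=x^1\cdot x^2$ is the overlap, and GG stands for the Ghirlanda–Guerra identities.

A step quantile has values $q_0\le\dots\le q_{k-1}$ on consecutive intervals of lengths $\ell_i$. Its Ruelle cascade $(v_\gamma)$ is the one in which two sampled leaves meet at level $\gamma\wedge\gamma'=i$ with probability $\ell_i$.

**Lemma 4.** *Let $f,f_1,\dots,f_j$ be smooth.*

1. *The map $q\mapsto V_f(q)$ is continuous in $L^1$. For a step quantile,*
$$
V_f(q)=\mathbb E\log\sum_\gamma v_\gamma\,\mathbb E_{g}\exp f\big(X_\gamma+\sqrt{\xi(1)-\xi(q_{k-1})}\,g\big),
$$
*where $X$ is centered Gaussian with covariance $\kappa+\xi(q_{\gamma\wedge\gamma'})$.*
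2. *Suppose that the overlap arrays of a sequence of random Gibbs measures converge to a GG array with quantile $q$. For independent fresh copies $F'_1,\dots,F'_j$ of $F_1$,*
$$
\mathbb E\log\Big\langle\exp\sum_{i\le j}f_i(F'_i)\Big\rangle\longrightarrow\sum_{i\le j}V_{f_i}(q).
$$
3. *If $\int_s^1p\ge\int_s^1q$ for every $s\in[0,1]$, then $V_f(p)\le V_f(q)$.*

*Proof.* For $\xi(t)=t$ and $\kappa=0$, parts 1 and 3 are proved in [14, Section 3]. Denote that value by $V^{\rm lin}$. Put $\theta=(\kappa+\xi)/(\kappa+\xi(1))$ and $\tilde f(u)=f(\sqrt{\kappa+\xi(1)}\,u)$. A time change gives $V_f(q)=V^{\rm lin}_{\tilde f}(\theta\circ q)$, and part 1 follows.

Convexity gives $\theta(p)-\theta(q)\ge\theta'(q)(p-q)$. The function $\theta'(q)\mathbf 1_{[s,1]}$ is nonnegative and nondecreasing, so its integral against $p-q$ is nonnegative. Composition with $\theta$ therefore preserves the hypothesis of part 3, which proves that part.

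For part 2, [14, Lemma 3] reduces the limit to finite cascades by rounding the overlap. It applies because the covariance is a continuous nonnegative nondecreasing function of the overlap on $[0,1]$. On a cascade, the expected logarithm is additive over independent fields [14, Lemma 2]. Part 1 identifies each term and removes the rounding. ∎

Rounding $q$ down decreases $S$. By part 1, the infimum in Theorem 3 for smooth $f$ can therefore be restricted to step quantiles with $q_{k-1}<1$.

**Gaussian weights.** Put $w_\delta(u)=\delta^{-1/2}e^{-u^2/(2\delta)}$, which has integral $\sqrt{2\pi}$, and let $f=\log w_\delta$. For a step trial, the cascade recursion solves $\partial_tU+\frac{\xi'}2(U''+mU'^2)=0$ with terminal value $f$. The solution is
$$
U(t,u)=-\frac{u^2}{2(\delta+K(t))}-\frac12\int_t^1\frac{\xi'}{\delta+K}-\frac12\log\delta .
$$
Write $K_1(t)=\xi(1)-\xi(t)$, which is $K$ for the trial $m\equiv1$. The cascade integral of $f$ is then $\mathbb EU(0,\sqrt\kappa g)=W_\delta(m)$, where
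$$
W_\delta(m)=-\frac12\Big[\frac\kappa{\delta+K(0)}+\int_0^1\Big(\frac{\xi'}{\delta+K}-\frac{\xi'}{\delta+K_1}\Big)dt+\log(\delta+\xi(1))\Big]. \tag{3}
$$

To truncate $f$, choose a smooth $f_R\ge\max(f,-R)$ such that $f_R\le1-R$ wherever $f_R\ne f$. On that set $e^{f_R}/\int e^{f_R(F)}d\mu\le e$, for any probability $\mu$. If $\mu$ is independent of the field $F$, Jensen's inequality gives
$$
0\le\mathbb E\log\int e^{f_R(F)}d\mu-\mathbb E\log\int e^{f(F)}d\mu\le\varepsilon_R:=e\,\mathbb E(f_R-f)(F(x)). \tag{4}
$$
Here $\varepsilon_R\to0$ as $R\to\infty$. Applying (4) to cascades and using continuity in $m$, we get for every trial
$$
0\le V_{f_R}(m)-W_\delta(m)\le\varepsilon_R. \tag{5}
$$

## 3 The pressure

We prove Theorem 3, first for smooth $f$. Write $V=V_f$.

### 3.1 The upper bound

This is the argument of [14, Section 5], with Lemma 4 supplying the two facts that depend on the form of the constraints. Put $N=n+1$ and fix a step quantile $q$ with $q_{k-1}<1$.

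Use a Poisson number of equations with mean $Nt$, where $0\le t\le\alpha$. Sum over cascade labels, and add the energy
$$
\sqrt N\,z(\gamma)\cdot x-Nh_{k-1}+N^{7/16}\sum_{j\le N}2^{-j}u_jY_j(x,\gamma).
$$
The coordinates of $z$ are independent Gaussian fields with covariance $2h_{\gamma\wedge\gamma'}$, where $0\le h_0\le\dots\le h_{k-1}\le\bar h$. The $u_j$ lie in $[1,2]$. The $Y_j$ are independent Gaussian fields whose covariances enumerate the nonconstant monomials in $R$ and $T=(\gamma\wedge\gamma')/k$.

Let $P_N(t,h,u)$ be the log partition function divided by $N$. The equations are independent, and each contributes at most $\|f\|_\infty$ in absolute value. These are the only properties of the constraints used in [14, Section 5.1] to establish the following facts.

- $\operatorname{Var}P_N\le C/N$, and the $Y_j$ change $\mathbb EP_N$ by $O(N^{-1/8})$.
- Two sampled labels meet at level $i$ with probability $\ell_i$.
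- The derivative of $-\mathbb EP_N$ in a nonnegative nondecreasing direction $d$ of $h$ is $\mathbb E\langle R_{12}d_{\gamma^1\wedge\gamma^2}\rangle$.
- $\partial_t\mathbb EP_N=\mathbb E\log\langle e^{f(F')}\rangle$ for a fresh equation $F'$.

In addition, [14, Proposition 4] gives, for any step quantile $q'<1$ on the same intervals and uniformly in $h$ and $u$,
$$
\mathbb EP_N(0,h,u)\le S(q')-\sum_i\ell_ih_iq_i'+o(1). \tag{6}
$$

Suppose that the expected pressure exceeds $S(q)+\alpha(V(q)+2\varepsilon)$ along a subsequence. Minimize
$$
\Psi=-\mathbb EP_N-\sum_i\ell_ih_iq_i+S(q)+t(V(q)+\varepsilon)+\sum_j2^{-j}(u_j-3/2)^2 .
$$
The choice $t=\alpha$, $h=0$, $u\equiv3/2$ shows that the minimum is at most $-\alpha\varepsilon+o(1)$. By (6) with $q'=q$, a minimizer has $t>0$. By (6) with $q'=q+\eta$ for small $\eta>0$, we have $\Psi\ge\eta\ell_{k-1}h_{k-1}-C-o(1)$, with $C$ independent of $\bar h$. Thus $h_{k-1}<\bar h$ if $\bar h$ is large. Comparison with $u\equiv3/2$ gives $u_j\to3/2$ for each $j$.

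As a function of $u_j$, the convex function $\mathbb EP_N$ exceeds its tangent at the minimizer by at most the squared displacement. This bounds the expected thermal variance of $Y_j$ by $O(N^{1/8})$. Convex difference quotients of step $N^{-1/4}$, together with the variance bound, give $\mathbb E|\langle Y_j\rangle-\mathbb E\langle Y_j\rangle|=O(N^{5/16})$. Both fluctuations are $o(N^{7/16})$. Gaussian integration by parts therefore gives the joint GG identities for $(R,T)$ in any subsequential limit.

By ultrametricity and synchronization [15, 16], in the form of [14, Section 5.3], $R_{12}$ and $T_{12}$ are monotonically coupled in such a limit. Let $p$ be the quantile of $R_{12}$. Minimality in the directions $d_i=\mathbf 1_{i\ge j}$ gives $\int_s^1(p-q)\ge0$ at the endpoints of the steps. This integral is concave in $s$ on each step, so it is nonnegative everywhere. Lemma 4(3) yields $V(p)\le V(q)$.

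Minimality in $t$ and Lemma 4(2) yield $V(p)\ge V(q)+\varepsilon$, a contradiction. This proves the upper bound.

### 3.2 The lower bound

Fix a large dimension $n_0$. In every dimension $n\le n_0$, add the energy $n_0^{3/8}\sum_{p\le n_0}2^{-p}u_pY_p(x)$, where $Y_p$ has covariance $R^p$ and $u_p\in[1,2]$. This changes the expected log partition function by $o(n_0)$. Denote the perturbed expectation, with $M$ equations, by $\mathcal F_u(n,M)$.

Take any sequence with $\varepsilon n_0\le n\le n_0$ and $M=O(n_0)$. There are sets of $u$, of product measure tending to one, along which every limiting overlap array satisfies GG. This is the perturbation argument of [14, Section 6.1], which uses the constraints only through bounded differences. Follow such parameters along a subsequence with limiting quantile $q$. For fixed $j$, Lemma 4(2) gives
$$
\mathcal F_u(n,M+j)-\mathcal F_u(n,M)\longrightarrow jV(q). \tag{7}
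$$
We claim that, for fixed $L$,
$$
\liminf\,[\mathcal F_u(n,M)-\mathcal F_u(n-L,M)]\ge LS(q). \tag{8}
$$

Let $G$ be an independent $L\times(n+1)$ standard Gaussian matrix with rows $G_i$. All our fields have covariances that depend only on the overlap. Their restriction to $S^n\cap\ker G$ is therefore a copy of the model in dimension $n-L$. For continuous $\varphi\ge0$,
$$
\lim_{\delta\downarrow0}\int\prod_{i\le L}w_\delta(G_i\cdot x)\,\varphi\,d\sigma=a(G)\int_{S^n\cap\ker G}\varphi\,d\sigma,
\qquad a(G)=\frac{(2\pi)^{L/2}\operatorname{vol}(S^{n-L})}{\operatorname{vol}(S^n)\sqrt{\det GG^{\mathsf T}}},
$$
and $\mathbb E\log a(G)\to0$.

Write $G=\sqrt{1-\eta}\,G'+\sqrt\eta\,G''$ with independent copies $G',G''$. Take $\varphi$ to be the Gibbs density and average over $G''$. Fatou's lemma and Jensen's inequality give
$$
\mathcal F_u(n-L,M)-\mathcal F_u(n,M)\le\mathbb E\log\Big\langle\prod_{i\le L}w_\eta\big(\sqrt{1-\eta}\,G'_i\cdot x\big)\Big\rangle+o(1). \tag{9}
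$$
The fresh fields here have covariance $(1-\eta)R$. Apply Lemma 4(2), (3) and (5) for this covariance. With $\eta'=\eta/(1-\eta)$, the limit superior of the right side is at most
$$
-\frac L2\int_0^1\Big(\frac1{\eta'+D}-\frac1{\eta'+1-t}\Big)dt .
$$
This decreases to $-LS(q)$ as $\eta\downarrow0$, which proves (8).

For every $u$, (9) with $\eta=1$ bounds $\mathcal F_u(n,M+j)-\mathcal F_u(n-L,M)$ below by $-j\|f\|_\infty-o(1)$. The exceptional parameters are thus negligible. By (7) and (8), the average of this increment over $u$ is at least $\inf_q\{LS(q)+jV(q)\}-o(1)$. The error is uniform over the stated range, since the sequence $(n,M)$ was arbitrary.

Choose $j/L\in[\alpha-\varepsilon,\alpha]$ and telescope in steps $(L,j)$, from dimension $n_0$ down to about $\varepsilon n_0$. The last system has $O(\varepsilon n_0)$ equations and contributes at least $-C\varepsilon n_0$. Letting $\varepsilon\downarrow0$ gives the lower bound.

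### 3.3 Continuous potentials and Gaussian weights

Approximate $f\in C_b$ locally uniformly by uniformly bounded smooth $f_j$. Replacing one equation at a time changes the expected pressure by at most $C\,\mathbb E|f_j-f|(F_1(x))$. Also $V_{f_j}\to V_f$ uniformly in $m$, by [14, Section 8] and the time change of Lemma 4. Bounded differences give variance $O(1/n)$. This completes the proof of Theorem 3. ∎

Now apply the theorem to $f_R$, and remove the truncation with (4) and (5). For each $\delta>0$ we obtain, in $L^1$,
$$
\frac1n\log\int\prod_{a\le M}w_\delta(F_a)\,d\sigma\longrightarrow\Sigma_\delta(\alpha,\kappa):=\inf_m\{S(m)+\alpha W_\delta(m)\}. \tag{10}
$$
The infimum may be restricted to trials equal to one near $t=1$.

## 4 The threshold and the unsolvable phase

In Sections 4–6 we take $\kappa>0$, $\alpha\le1$ and $\xi'(1)=1$. The last condition is achieved by rescaling the equations.

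We have $\int_0^1(\frac1{1-t}-\frac{\xi'}{K_1})\,dt=-\log\xi(1)$, so (2) is the case $\delta=0$ of the infimum in (10). Since $K\le K_1$, the first two terms in the bracket in (3) increase as $\delta\downarrow0$. Consequently
$$
\lim_{\delta\downarrow0}\Sigma_\delta(\alpha,\kappa)=\Sigma(\alpha,\kappa)\in[-\infty,\infty). \tag{11}
$$
As a function of $1/\alpha\in[1,\infty)$, $\kappa_*$ is an infimum of increasing affine functions. It is nonnegative because $K_D\ge\xi'D$. It is therefore continuous, including at $\alpha=1$.

**Lemma 5.** *If $\kappa<\kappa_*(\alpha)$, then $\Sigma>-\infty$, and for $\alpha=1$ also $\Sigma\ge(\kappa_*(1)-\kappa)/(2\xi(1))$. If $\kappa>\kappa_*(\alpha)$, then $\Sigma_\delta\le-c/\delta$ for all small $\delta$.*

*Proof.* Let $m$ equal one near $t=1$, and let $b>0$. Then $D+b\in\mathcal D$ and $K_{D+b}=K+b$. For any $\alpha'\in(0,1]$, (1) gives
$$
\frac{\kappa_*(\alpha')}{K(0)+b}+\int_0^1\frac{\xi'}{K+b}\le\frac1{\alpha'}\int_0^1\frac1{D+b}. \tag{12}
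$$

*Below the threshold, $\alpha=1$.* For this $m$, the function $\frac1{D+b}-\frac{\xi'}{K+b}$ is bounded uniformly in $b$. Indeed, it lies between $0$ and $(1-\xi')/K$. Letting $b\downarrow0$ in (12) bounds the braces in (2) below by $(\kappa_*(1)-\kappa)/K(0)$. Now use $K(0)\le\xi(1)$.

*Below the threshold, $\alpha<1$.* Choose $\theta\in(0,1)$ so that $\alpha'=(1+\theta)^2\alpha\le1$ and $\kappa\le\kappa_*(\alpha')$. Fix $t_0\in(0,1)$ with $\xi'(t_0)\ge\alpha$, and take $b=\theta K(t_0)\le1$.

On $[0,t_0]$ we have $1/K\le(1+\theta)/(K+b)$. On $[t_0,1)$, the inequalities $K\ge\xi'D$ and $D\le1-t$ give
$$
\Big(\frac1D-\frac1{D+b}\Big)-\alpha\xi'\Big(\frac1K-\frac1{K+b}\Big)
\ge\Big(1-\frac\alpha{\xi'}\Big)\frac b{D(D+b)}
\ge\frac{1-\alpha}{1-t}-\frac1{1-t+b}-C .
$$
With (12), these estimates bound the braces in (2) below by
$$
\frac\theta{1+\theta}\int_0^1\frac{dt}{D+b}+\log b-C .
$$
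On $[t_0,1]$ we have $D\le b/(\theta\alpha)$. The last expression is therefore at least $c/b+\log b-C$, which is bounded below independently of $m$.

*Above the threshold.* Choose $D_0\in\mathcal D$ and $\theta>0$ such that
$$
c_0:=\frac{\alpha\kappa}{\theta+K_{D_0}(0)}+\int_0^1\Big(\frac{\alpha\xi'}{\theta+K_{D_0}}-\frac1{D_0}\Big)dt>0 .
$$
Put $\varepsilon=\delta/\theta$. For small $\delta$, define a trial by $m=-\varepsilon D_0'$ on $[0,1-\varepsilon D_0(1))$ and $m=1$ afterwards. On the first interval, $D=\varepsilon D_0+O(\varepsilon^2)$ and $K=\varepsilon K_{D_0}+O(\varepsilon^2)$. Hence $2(S+\alpha W_\delta)(m)=-c_0/\varepsilon+O(\log(1/\varepsilon))$. ∎

*Proof of Theorem 1(2).* The usual net bound on the injective norms of the Gaussian coefficient tensors shows that $F=(F_a)_{a\le M}$ is $C\sqrt n$-Lipschitz with high probability. If $|F(x_0)|\le\varepsilon\sqrt n$, then $|F|\le2\varepsilon\sqrt n$ on a cap of measure at least $(c\varepsilon)^n$. For $\delta\le1$, the left side of (10) is then at least $\log(c\varepsilon)-2\varepsilon^2/\delta$. This contradicts (10) and Lemma 5 once $\varepsilon$, and then $\delta$, are small. ∎

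## 5 Sharpening the equations

In this section and the next, $M\le n$ and $\kappa<\kappa_*(\alpha)$. Thus $\Sigma=\Sigma(\alpha,\kappa)$ is finite, and it is positive if $\alpha=1$. Put
$$
\delta_*=e^{-n^2},\qquad\lambda_*(dx)=\prod_{a\le M}w_{\delta_*}(F_a(x))\,\sigma(dx).
$$
We write $|\lambda|$ for the total mass of a measure $\lambda$.

**Proposition 6.** *In probability, $n^{-1}\log|\lambda_*|\to\Sigma$.*

### 5.1 One fresh equation

Let $\Delta(x,y)^2=\xi(1)-\xi(x\cdot y)$. Call a probability measure $\mu$ on $S^n$ *$r$-spread* if
$$
\iint_{\Delta\le r}(\Delta^2+\delta_*)^{-1/2}\,d\mu\,d\mu\le\exp(-n^{2/3}).
$$

**Lemma 7.** *For each $r>0$ there is a function $\varepsilon_r(\delta)$, tending to zero as $\delta\downarrow0$, with the following property. Fix $\delta\in(0,1]$, and put*
$$
\rho_\delta=\int w_\delta(F_1)\,d\mu,\qquad Y=|\log\rho_\delta-\log\rho_{\delta_*}| .
$$
*Uniformly over deterministic $r$-spread measures $\mu$,*
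$$
\mathbb P(Y>2\sqrt n)=o(1/n),\qquad\mathbb E\min(Y,2\sqrt n)\le\varepsilon_r(\delta)+o(1).
$$

*Proof.* Constants may depend on $r$, but not on $\delta$ or $\mu$. For $\delta'\in[\delta_*,1]$ define
$$
\phi_{\delta'}(u)=\int w_{\delta'}(H_1+u)\,d\mu=\frac1{\sqrt{2\pi}}\int\hat\nu(\omega)\,e^{-\delta'\omega^2/2+i\omega u}\,d\omega,
\qquad\hat\nu(\omega)=\int e^{i\omega H_1}d\mu .
$$
Then $\rho_{\delta'}=\phi_{\delta'}(U)$, where $U=\sqrt\kappa g_1$ is independent of $\phi_{\delta'}$ and has a bounded density. Moreover,
$$
\mathbb E|\hat\nu(\omega)|^2=\iint e^{-\omega^2\Delta^2}d\mu\,d\mu\le e^{-r^2\omega^2}+\iint_{\Delta\le r}e^{-\omega^2\Delta^2}d\mu\,d\mu. \tag{13}
$$
The integral of the last term against $e^{-\delta_*\omega^2}d\omega$ is at most $\sqrt\pi\exp(-n^{2/3})$. Plancherel's identity gives
$$
\mathbb E(\rho_\delta-\rho_{\delta_*})^2\le C\,\mathbb E\|\phi_\delta-\phi_{\delta_*}\|_2^2\le C\delta^2+C\exp(-n^{2/3}). \tag{14}
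$$

*The lower tail.* We show that, for large $n$ and uniformly in $\delta'\in[\delta_*,1]$,
$$
\mathbb P(\rho_{\delta'}\le e^{-t})\le Ce^{-ct^{1/3}}\qquad(1\le t\le\sqrt n). \tag{15}
$$
We may assume $t$ is large. Set $\Omega=2\sqrt t/r$ and $T=t^{1/6}$. Split $\phi_{\delta'}=\phi^{\rm lo}+\phi^{\rm hi}$ at frequency $|\omega|=\Omega$. By (13),
$$
\mathbb E\|\phi^{\rm hi}\|_2^2\le Ce^{-4t}.
$$
The function $\phi^{\rm lo}$ is entire, with $|\phi^{\rm lo}(z)|\le\Omega e^{\Omega|z|}$.

The nonnegative function $\phi_{\delta'}$ has integral $\sqrt{2\pi}$, and its expected mass outside $[-T,T]$ is at most $Ce^{-cT^2}$. Outside an event of probability $Ce^{-ct^{1/3}}$, therefore,
$$
\int_{-T}^T\phi_{\delta'}\ge1,\qquad\int_{-T}^T|\phi^{\rm hi}|\le\frac12 .
$$
In that case $\phi^{\rm lo}(u_0)\ge1/(4T)$ for some $u_0\in[-T,T]$.

We use the following Remez inequality [7, Lemma 1]. Let $\psi$ be analytic in $|z|<5$, with $|\psi(0)|\ge1$ and $|\psi|\le\Lambda$ on $|z|\le4$. Let $I\ni0$ be a real interval of length one, and let $E\subset I$ have positive measure. Then
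$$
\sup_I|\psi|\le(C/|E|)^{\log_2\Lambda}\sup_E|\psi| .
$$
Apply this to $\psi(z)=4T\phi^{\rm lo}(u_0+2Tz)$, for which $\log\Lambda\le Ct^{2/3}$. We find
$$
\big|\{u\in[-T,T]:|\phi^{\rm lo}(u)|\le2e^{-t}\}\big|\le CT(8Te^{-t})^{c/t^{2/3}}\le Ce^{-ct^{1/3}} .
$$
Also $\mathbb P(|U|>T)\le Ce^{-ct^{1/3}}$ and $\mathbb P(|\phi^{\rm hi}(U)|>e^{-t})\le Ce^{-2t}$. This proves (15).

*Conclusion.* Since $\mathbb E\rho_{\delta'}\le C$, the bound in (15) also holds for $\mathbb P(|\log\rho_{\delta'}|>t)$. This gives the first assertion, and a bounded second moment for $\min(Y,2\sqrt n)$.

If both logarithms lie in $[-t,t]$, then $Y\le e^t|\rho_\delta-\rho_{\delta_*}|$. For fixed $t\ge1$, (14) and Cauchy–Schwarz now give
$$
\mathbb E\min(Y,2\sqrt n)\le Ce^t\delta+Ce^{-ct^{1/3}}+o(1).
$$
Take $t=1+\frac12\log(1/\delta)$. ∎

### 5.2 Total mass and nearby pairs

A *weighted measure* will mean
$$
\lambda(dx)=\prod_{a\in I}w_{\delta_a}(F_a(x))\,\sigma(dx),
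$$
where $I\subset\{1,\dots,M\}$ and the widths $\delta_a>0$ are deterministic. Every weighted measure satisfies $\mathbb E|\lambda|\le e^{Cn}$.

**Lemma 8.** *For each $\eta\in(0,1)$ there are $\delta_0,r_0\in(0,1/2)$ with the following properties. In each part, the conclusion holds with high probability, simultaneously for any prescribed list of $O(n)$ weighted measures with widths at most $\delta_0$.*

1. *If the measures omit a bounded number of equations, then $|\lambda|\le e^{n(\Sigma+\eta)}$.*
2. *If each omits exactly one equation, $r\le r_0$ is fixed, and $s=n^{-2}$, then*
$$
\iint_{|x-y|\le r}|x-y|^{s-1}\,d\lambda\,d\lambda\le r^{n-M}e^{n(\Sigma+3\eta)} .
$$

*Proof. Total mass.* For a fixed trial equal to one near $t=1$, (3) is jointly continuous in $(\delta,\kappa)$ at $\delta=0$. We can therefore choose a small $\delta_1\in(0,\kappa)$ such that, with $\delta_0=\eta\delta_1/2$,
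$$
\Sigma_{\delta_0+\delta_1}(\alpha,\kappa-\delta_1)<\Sigma+\eta/4 .
$$
Split the constant terms as $F_a=F_a'+\sqrt{\delta_1}g_a''$, with independent parts. For $\delta_a\le\delta_0$,
$$
\mathbb E[w_{\delta_a}(F_a)\mid F'_a]=w_{\delta_a+\delta_1}(F'_a)\le e^{\eta/4}e^{f_R(F'_a)},
$$
where $f_R$ truncates $\log w_{\delta_0+\delta_1}$ and $\varepsilon_R<\eta/8$.

Since $f_R$ is bounded, omitted equations cost only a constant factor. By Theorem 3 and (5), there is a single high-probability event on which $\mathbb E[\,|\lambda|\mid F']\le e^{n(\Sigma+3\eta/4)}$ for the whole list. Conditional Markov and a union bound prove part 1.

*A local moment.* Fix an integer $L$. Remove $L$ more equations from $\lambda$ to obtain a measure $\lambda'$ with $M'=M-L-1$ equations. Set
$$
A(x)=\int_{|y-x|\le r}|y-x|^{M'-n+s}\,\lambda'(dy).
$$
We claim that, with $C$ independent of $L$ and $r\le1/2$,
$$
\mathbb E\int A^L\,d\lambda'\le n^{C_L}\exp\big(Cn(1+Lr^2)\big). \tag{16}
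$$

Fix $x$, and write $y=\tau x+v$ with $v\perp x$ and $\tau=\sqrt{1-|v|^2}$. In these coordinates the covariance of $F_a$ is
$$
\kappa+\sum_{j\ge0}\frac{\xi^{(j)}(\tau\tau')}{j!}(v\cdot v')^j,
$$
and each summand is a positive semidefinite kernel. So is $\xi'(\tau\tau')-\xi'(\tau)\xi'(\tau')$, being a Schur complement at $\tau=1$. The covariance therefore dominates $\kappa+\xi'(\tau)\xi'(\tau')\,v\cdot v'$.

At the points $x,y_1,\dots,y_L$, the covariance matrix thus has determinant at least
$$
\kappa\,e^{-CLr^2}\,\mathsf G\prod_{i\le L}|v_i|^2,
$$
where $\mathsf G$ is the Gram determinant of the unit vectors $v_i/|v_i|$. Bounding a Gaussian density by its maximum gives, for any width,
$$
\mathbb E\Big[w_{\delta_a}(F_a(x))\prod_{i\le L}w_{\delta_a}(F_a(y_i))\Big]\le\kappa^{-1/2}e^{CLr^2}\,\mathsf G^{-1/2}\prod_{i\le L}|v_i|^{-1}. \tag{17}
$$

Multiply (17) over the $M'$ equations and integrate. On the cap, $\sigma$ is at most $C\sqrt n\,|v|^{n-1}d|v|$ times the uniform law of the direction. Since $|y-x|\ge|v|$ and $M'-n+s<0$, each radial integral is at most
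$$
C\sqrt n\int_0^r|v|^{s-1}d|v|\le Cn^{5/2}.
$$
For uniform directions, $\mathsf G$ is a product of independent $\mathrm{Beta}(\frac{n-i}2,\frac i2)$ variables, $1\le i<L$. Thus the angular integral is
$$
\prod_{i=1}^{L-1}\frac{\Gamma(\frac{n-M'-i}2)\,\Gamma(\frac n2)}{\Gamma(\frac{n-M'}2)\,\Gamma(\frac{n-i}2)}\le n^{C_L},
$$
where $\Gamma$ is Euler's function and we used $n-M'>L$. This proves (16).

*Nearby pairs.* By Hölder's inequality,
$$
\int A\,d\lambda'\le|\lambda'|^{1-1/L}\Big(\int A^Ld\lambda'\Big)^{1/L}.
$$
Use part 1 for the first factor. For the second, use (16) and Markov's inequality with failure probability $e^{-n}$. If $L$ is large and $r_0$ is small, we obtain $\int A\,d\lambda'\le e^{n(\Sigma+2\eta)}$ for the whole list.

Now restore the $L$ equations. By (17) with two points, each multiplies the weight of a nearby pair by at most $C/|x-y|$ in conditional expectation. Since $s-1-L=(M'-n+s)+(n-M)$, the conditional expectation of the integral in part 2 is at most $C^Lr^{n-M}\int A\,d\lambda'$. Conditional Markov finishes the proof. ∎

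### 5.3 Replacing the weights

*Proof of Proposition 6.* The upper bound is Lemma 8(1). For the lower bound, take $\eta$ small and then $r\le r_0$ so that
$$
\Sigma-7\eta+(1-\alpha)\log(1/r)>0. \tag{18}
$$
This is possible because $\Sigma>0$ when $\alpha=1$. By (11), every sufficiently small $\delta\le\delta_0$ satisfies $\Sigma_\delta>\Sigma-\eta$. Fix such a $\delta$.

Let $\lambda_j$ have width $\delta_*$ in equations $1,\dots,j$ and width $\delta$ in the others. Let $\lambda_j^-$ be the same measure with equation $j$ omitted, and put $\mu_j=\lambda_j^-/|\lambda_j^-|$. The measure $\mu_j$ is independent of $F_j$. The increment
$$
Y_j=\big|\log|\lambda_j|-\log|\lambda_{j-1}|\big|
$$
is the variable of Lemma 7 for $\mu_j$.

If $\xi$ is not even, then $\Delta(x,y)\ge c_1|x-y|$ for some $c_1>0$. If $\xi$ is even, then $\Delta(x,y)\ge c_1\min(|x-y|,|x+y|)$, and every weighted measure is invariant under $x\mapsto-x$. Also $(\Delta^2+\delta_*)^{-1/2}\le e^{1/2}\Delta^{s-1}$. In both cases,
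$$
\iint_{\Delta\le c_1r}(\Delta^2+\delta_*)^{-1/2}d\mu_j\,d\mu_j
\le\frac C{|\lambda_j^-|^2}\iint_{|x-y|\le r}|x-y|^{s-1}d\lambda_j^-\,d\lambda_j^-. \tag{19}
$$

Let $E_j$ be the event that $\mu_j$ is $c_1r$-spread. Consider the following three conditions:

- $|\lambda_0|\ge e^{n(\Sigma-\eta)}$;
- every $\lambda_j^-$ satisfies the bound of Lemma 8(2);
- $\sum_j\mathbf 1_{E_j}Y_j\le\eta n$.

The first holds with high probability by (10), and the second by Lemma 8. By Lemma 7 and Markov's inequality, the third fails with probability at most $\varepsilon_{c_1r}(\delta)/\eta+o(1)$.

When all three hold, we show by induction that every $E_j$ occurs. If $E_1,\dots,E_{j-1}$ occur, then $|\lambda_{j-1}|\ge e^{n(\Sigma-2\eta)}$. Since $w_\delta\le\delta^{-1/2}$, also $|\lambda_j^-|\ge\sqrt\delta\,e^{n(\Sigma-2\eta)}$. The right side of (19) is then at most
$$
C\delta^{-1}r^{n-M}e^{-n(\Sigma-7\eta)},
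$$
which is exponentially small by (18). So $E_j$ occurs for large $n$.

It follows that $|\lambda_*|=|\lambda_M|\ge e^{n(\Sigma-2\eta)}$. The measure $\lambda_*$ does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\downarrow0$ shows that this bound holds with high probability. Finally let $\eta\downarrow0$. ∎

## 6 Volume and number of solutions

We convert the mass $|\lambda_*|$ into the averaged volume of nearby level sets, and then remove the average.

### 6.1 The Jacobian

Write $\mathcal N(b)$ for the normalized volume of $\{F=b\}$, so that $\mathcal N(0)=\mathcal N_n$. For an independent standard Gaussian vector $u\in\mathbb R^M$, put $\widetilde{\mathcal N}=\mathbb E_u\,\mathcal N(\sqrt{\delta_*}\,u)$.

At a fixed $x$, the tangential gradients $\nabla F_a(x)$ are independent standard Gaussian vectors, independent of the values $F_a(x)$. By Gram–Schmidt, the volume they span is a product of independent chi variables $\chi_n\chi_{n-1}\cdots\chi_{n-M+1}$. Its mean is $(2\pi)^{M/2}\operatorname{vol}(S^{n-M})/\operatorname{vol}(S^n)$. Let $J(x)$ be this volume divided by its mean. The coarea formula gives
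$$
\widetilde{\mathcal N}=\int J\,d\lambda_* .
$$

Fix $\eta>0$ and a large integer $L$. Write $J=J'J''$, where $J''$ contains the last $L$ normalized chi factors. The moment formula for chi variables gives $\mathbb E(\chi_j/\mathbb E\chi_j)^{L}\le1+C_L/j$ for all $j\ge1$. The same bound holds with exponent $-L$ when $j>L$. Hence
$$
\mathbb E\int\big(J^L+(J')^{-L}\big)\,d\lambda_*\le n^{C_L}e^{Cn},
$$
with $C$ independent of $L$. For $L$ sufficiently large, Markov's inequality shows that with high probability
$$
\int_{J>e^{\eta n}}J\,d\lambda_*+\lambda_*\{J'<e^{-\eta n}\}\le e^{n(\Sigma-2\eta)}. \tag{20}
$$

The factor $J''$ may have no negative first moment, so we treat it conditionally. Let $\lambda'$ be $\lambda_*$ with its last $L$ equations omitted. The moments $\mathbb E(\chi_j/\mathbb E\chi_j)^{-1/2}$ are bounded over $j\ge1$. Therefore
$$
\mathbb E\Big[\int(J'')^{-1/2}d\lambda_*\ \Big|\ F_1,\dots,F_{M-L}\Big]\le C_L|\lambda'| .
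$$
Lemma 8(1) and conditional Markov give, with high probability,
$$
\lambda_*\{J''<e^{-8\eta n}\}\le e^{n(\Sigma-2\eta)}. \tag{21}
$$

Combining (20), (21) and Proposition 6, we get with high probability
$$
\tfrac12e^{-9\eta n}|\lambda_*|\le\widetilde{\mathcal N}\le2e^{\eta n}|\lambda_*| .
$$
Thus $n^{-1}\log\widetilde{\mathcal N}\to\Sigma$ in probability.

### 6.2 Removing the last smoothing

It remains to prove that, for large $n$,
$$
\mathbb E\,|\mathcal N(0)-\mathcal N(\sqrt{\delta_*}\,u)|\le e^{-n^2/3}. \tag{22}
$$
By Crofton's formula, $2\mathcal N(b)$ is the mean number of points of $\{F=b\}$ on a uniformly random great $M$-sphere. The restriction of $F$ to that sphere is a square system of the same type. It is therefore enough to estimate the change in the number of roots of $H=(H_a)_{a\le M}:S^M\to\mathbb R^M$ between the values $b=-\sqrt\kappa\,g$ and $b+\sqrt{\delta_*}\,u$.

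We use Milnor's bound [8]: a real algebraic subset of $\mathbb R^d$, defined by equations of degree at most $p$, has at most $p(2p-1)^{d-1}$ connected components. Both values are almost surely regular, so each has at most $e^{Cn}$ preimages. The two counts agree unless the segment between the values contains a critical value of $H$.

Condition on $H$, on $u$, and on the component $b_\perp$ of $b$ orthogonal to $u$. The critical values on the line $b_\perp+tu/|u|$ are the projection to the $t$-axis of
$$
\big\{(x,t):\ |x|^2=1,\ \ H(x)=b_\perp+tu/|u|,\ \ \det(x,\nabla H_1(x),\dots,\nabla H_M(x))=0\big\}.
$$
These equations have degree $O(n)$, so the set has at most $e^{Cn\log n}$ components. By Sard's theorem and Fubini's theorem, its projection almost surely has measure zero. Each component then projects to a single point.

The remaining coordinate of $b$ has a bounded density. The probability that the segment meets a critical value is therefore at most $C\sqrt{n\delta_*}\,e^{Cn\log n}$. This proves (22).

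Consequently $|\mathcal N_n-\widetilde{\mathcal N}|\le e^{-n^2/4}$ with high probability. Together with Section 6.1 and Lemma 5, this proves Theorem 1(1). ∎

## 7 Explicit thresholds

We prove Theorem 2, without assuming $\xi'(1)=1$. The key is that $1/K_D$ is a concave function of $1/D$. The variable $1/D$ appears for linear patterns in the work of Montanari and Zhou [11].

Fix a reference function $D_0$ and put $K_0=K_{D_0}$. The map $D\mapsto K_D(t)$ is integration against a positive measure, so Cauchy–Schwarz gives
$$
\frac1{K_D}\le\frac{K_{D_0^2/D}}{K_0^2}. \tag{23}
$$
Set $B(t)=\kappa/K_0(0)^2+\int_0^t\xi'/K_0^2$. If $\xi'(0)=0$, Fubini's theorem gives, for $\varphi\ge0$,
$$
\frac{\kappa K_\varphi(0)}{K_0(0)^2}+\int_0^1\frac{\xi'K_\varphi}{K_0^2}\,dt=\int_0^1\varphi\,(\xi'B)'\,dt. \tag{24}
$$

**Quadratic equations.** Let $\xi(t)=t^2$ and $a=1/\alpha>1$. For $0\le y\le1$ put
$$
Q(y)=2a-3y^2+y^3,\qquad\psi(y)=\exp\Big(-\int_y^1\frac{3s(1-s)}{Q(s)}\,ds\Big),
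$$
and define $D_0$ parametrically by $t=y\psi(y)$ and $D_0=Q(y)\psi(y)$. Differentiation gives
$$
\frac{dt}{dy}=\frac{2(a-y^3)\psi}Q,\qquad\frac{dD_0}{dy}=-3y\psi,\qquad-D_0'(t)=\frac{3yQ}{2(a-y^3)} .
$$
The $y$-derivative of the last expression has the sign of $2a^2-9ay^2+8ay^3-y^6$. This polynomial increases with $a\ge1$, and at $a=1$ it equals $(1-y)^3(2+6y+3y^2+y^3)\ge0$. Thus $D_0\in\mathcal D$.

The relations $dK_0=2t\,dD_0$ and $K_0(1)=2D_0(1)$ give $K_0=2Q\psi^2$. Choose $\kappa=2a\psi(0)^2$. Then
$$
B=\frac{a-y^2}{2Q^2\psi^2},
$$
because both sides agree at $y=0$ and have $y$-derivative $y(a-y^3)/(Q^3\psi^2)$. It follows that
$$
(\xi'B)'=2B+\frac{4t^2}{K_0^2}=\frac a{D_0^2}.
$$
By (23) and (24), every $D\in\mathcal D$ satisfies
$$
\frac\kappa{K_D(0)}+\int_0^1\frac{\xi'}{K_D}\le\int_0^1\frac aD,
$$
with equality at $D_0$. Hence $\kappa_*(\alpha)=2a\psi(0)^2$, which is the stated formula.

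The case $\alpha=1$ follows by continuity of $\kappa_*$. There $Q(s)=(1-s)(2+2s-s^2)$, and
$$
\int_0^1\frac{6s\,ds}{2+2s-s^2}=\sqrt3\log(2+\sqrt3)-3\log\frac32 .
$$
This proves part 1.

**The first-moment criterion.** For $m=1-\varepsilon\mathbf 1_{[0,s)}$, the derivative at $\varepsilon=0$ of the braces in (2) is $\Gamma(s)$. The condition $\Gamma\ge0$ is therefore necessary.

Conversely, suppose $\Gamma\ge0$. Since $\Gamma(0)=0$ and $\Gamma'(0)=-\alpha\kappa\xi'(0)/\xi(1)^2$, we have $\xi'(0)=\Gamma'(0)=0$. Take $D_0=1-t$, for which $\Gamma''=D_0^{-2}-\alpha(\xi'B)'$.

Given a trial equal to one near $t=1$, put $\varphi=D_0^2/D-D_0$. This function is nonnegative and vanishes near $t=1$. It is convex because $D_0$ is affine and $D$ is concave. By (23) and (24), the braces in (2) exceed their value at $m\equiv1$ by at least
$$
\int_0^1\varphi\,\Gamma''\,dt=\int_{(0,1)}\Gamma\,d\varphi'\ge0 .
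$$
This proves part 2.

**Square systems of higher degree.** Let $\xi(t)=t^p$ with $p\ge3$, and let $\alpha=1$ and $\kappa=\log p$. Then
$$
\Gamma(s)=\log(1+s+\dots+s^{p-1})-s+(1-\log p)s^p,
$$
which vanishes at $s=0$ and $s=1$. Let $X$ take the values $j=0,\dots,p-1$ with probabilities proportional to $s^j$. A direct calculation gives
$$
s^{1-p}\Gamma'(s)=\sum_{j=1}^{p-2}s^{-j}+\mathbb EX+\text{const}.
$$
Since $\frac d{ds}\mathbb EX=\operatorname{Var}(X)/s$, the derivative of the right side is at most
$$
\frac1s\Big(-\frac{(p-1)(p-2)}2+\frac{(p-1)^2}4\Big)\le0 .
$$
Thus $\Gamma'$ changes sign at most once, from positive to negative, and $\Gamma\ge0$.

Decreasing $\kappa$ increases $\Gamma$. Part 2 therefore gives $\Sigma(1,\kappa)=\frac12(\log p-\kappa)$ for $\kappa\le\log p$. By Lemma 5 and (11), $\Sigma(1,\kappa)$ is positive below $\kappa_*(1)$ and equals $-\infty$ above it. Since it vanishes at $\log p$, we conclude that $\kappa_*(1)=\log p$. ∎
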